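# An Integral Test for the Calibration of Efficient Posteriors in Misspecified Conditional Moment Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately a posterior for a conditional moment model can be calibrated when the model may be wrong, if it must attain Chamberlain's bound whenever the model is right. The procedure and the pseudo-true value are arbitrary, except that the latter may not depend on the sample size. Accuracy is measured uniformly over distributions that satisfy moment, identification and nondegeneracy conditions, with no smoothness in the conditioning variables. Suppose that the moment functions are smooth in the parameter, and that the model contains a law with bounded moment functions and atomless conditioning variables at which the optimal instruments can be perturbed. Then a Bernstein–von Mises approximation with linear centring and decreasing error $\varepsilon_n\ge n^{-1/5}$ is compatible with efficiency if and only if $\sum_n\varepsilon_n/n=\infty$. A second lower bound needs no linear centring. It shows that efficient one-sided bounds which are uniformly asymptotically normal on the model cannot have coverage error $O((\log n)^{-1-\eta})$ in every direction, for any $\eta>0$. The order $1/\log n$ is attained.

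## 1 Introduction

Consider inference on a parameter $\theta\in\Theta\subset\mathbb R^p$ defined by the conditional moment (CM) restrictions
$$\mathbf E^P[\rho(X,\theta)\mid Z]=0. \tag{1.1}$$
A distribution $P$ is *correctly specified* if (1.1) holds at some $\theta_*$, and *misspecified* otherwise.

Chib, Shin and Simoni (2021), hereafter CSS, expand (1.1) with $K$ approximating functions of $Z$ and build a posterior from the exponentially tilted empirical likelihood. They prove two Bernstein–von Mises (BvM) theorems as $K\to\infty$. Under correct specification, the posterior variance attains the bound of Chamberlain (1987). Under misspecification, the posterior is asymptotically normal near a pseudo-true value. That value is defined through the expanded moments, so it moves with $K$ and hence with $n$. CSS also point out that credible sets need not cover it at the nominal level.

One would like to improve this pair of theorems to a single procedure that is efficient under correct specification, has a fixed estimand, and is accurately calibrated in both cases. Without efficiency, polynomial accuracy is available. We show that with efficiency the accuracy is at best logarithmic, whatever likelihood, prior, variance correction or estimand is used.

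The results concern the class $\mathcal P_M$ of Section 2, for $M$ large enough. The lower bounds also require that the model leave the optimal instruments undetermined (Assumption 3.1).

1. If a BvM approximation with linear centring holds uniformly with error $\varepsilon_n$, and $\sum\varepsilon_n/n<\infty$, then the procedure is inefficient at some fixed correctly specified laws (Theorem 3.1). In a regression example the loss can be made an arbitrarily large factor.
2. The same loss occurs if a one-sided bound is uniformly asymptotically normal on the model and has coverage error $\varepsilon_n$ at a single level, with $\sum\varepsilon_n\log(3/\varepsilon_n)/n<\infty$ (Theorem 3.2).
3. Every decreasing rate $\varepsilon_n\ge n^{-1/5}$ with $\sum\varepsilon_n/n=\infty$ is attained by an efficient Dirichlet process posterior, for both the BvM error and the coverage error (Theorem 4.1).

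Thus a BvM error of $1/(\log n\,\log\log n)$ is possible, and an error of $1/(\log n\,(\log\log n)^2)$ is not. Efficiency is required only pointwise, and it may set in arbitrarily slowly.

Several lines of earlier work bear on these results. For finitely many moments, Hall and Inoue (2003) give the limit theory under misspecification, and Lee (2014) obtains bootstrap refinements with polynomial coverage errors. Ai and Chen (2007) treat misspecified CM models under smoothness conditions. Walker (2026) proves an efficient BvM theorem for correctly specified CM models with a prior on conditional densities. Andrews, Chen and Tecchio (2026) stress that under misspecification the choice of estimator is a choice of estimand, which is why we leave the estimand free.

The closest impossibility results are of two kinds. Ritov and Bickel (1990) and Robins and Ritov (1997) use rapidly oscillating perturbations to show that given functionals cannot be estimated well without smoothness. Van der Vaart (1991) and Hirano and Porter (2012) show that regular or quantile-unbiased estimation forces differentiability of the estimand. We borrow the perturbations from the first group. In the spirit of the second, we show that calibration limits how fast the slope of the estimand can change between sample sizes. We then sum these changes over dyadic scales, as in the classical Dini criterion. We know of no earlier bound on calibration error that holds for every choice of pseudo-true value.

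Section 2 gives the setting, Section 3 the lower bounds and Section 4 the matching construction. Section 5 has some complements and Section 6 concludes. Proofs are in the Appendix.

## 2 Setting and Motivation

The observations $W_i=(X_i,Z_i)$ are i.i.d. from $P$, and $\rho$ takes values in $\mathbb R^d$. We write $Pf$ for $\mathbf E^P[f(W)]$, a subscript $\theta$ for differentiation in $\theta$, and a superscript $*$ for an adjoint. For correctly specified $P$, let
$$D(Z)=\mathbf E^P[\rho_\theta(X,\theta_*)\mid Z],\qquad \Sigma(Z)=\mathbf E^P[\rho(X,\theta_*)\rho(X,\theta_*)'\mid Z].$$
The optimal instruments are $D'\Sigma^{-1}$, and Chamberlain's bound is $V(P)=(\mathbf E^P[D'\Sigma^{-1}D])^{-1}$.

**Assumption 2.1.** (a) $\Theta$ is a closed ball, and $\rho(x,\cdot)$ has $k>p/2+4$ continuous derivatives on it. (b) The approximating functions $q^K$ satisfy $0<\zeta(K):=\sup_z|q^K(z)|<\infty$. Their components, over all $K$, span a dense subspace of $L^2$ of every finite measure on the range of $Z$.

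Part (b) holds for tensor splines on a box with mesh tending to zero. Let $F(x)=1+\max_{|j|\le k}\sup_\theta|\partial_\theta^j\rho(x,\theta)|$. We stack all the expanded moments in the Hilbert space $\mathbb G=(\ell^2)^d$:
$$q(z)=\big(2^{-K}q^K(z)/\zeta(K)\big)_{K\ge1},\qquad g(w,\theta)=\rho(x,\theta)\otimes q(z).$$
For a law $P$ with $PF^2<\infty$, let $\vartheta$ be the lexicographically smallest minimizer of $J_P(\theta)=\|Pg(\cdot,\theta)\|^2$, and put
$$m=Pg(\cdot,\vartheta),\qquad G=Pg_\theta(\cdot,\vartheta),\qquad \Omega=P[g(\cdot,\vartheta)g(\cdot,\vartheta)^*],\qquad \delta=\|m\|.$$
The misfit $\delta$ vanishes exactly when $P$ is correctly specified.

**Definition 2.1.** The class $\mathcal P_M$ consists of the laws $P$ such that:

- (a) $PF^8\le M$;
- (b) $\operatorname{dist}(\vartheta,\partial\Theta)\ge1/M$, and $J_P(\theta)-J_P(\vartheta)\ge|\theta-\vartheta|^2/M$ on $\Theta$;
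- (c) the matrices $G^*G$, $\ \mathbf E^P[\rho(X,\vartheta)\rho(X,\vartheta)'\mid Z]$ and $\operatorname{Var}_P\big(G^*g(W,\vartheta)+g_\theta(W,\vartheta)^*m\big)$ have eigenvalues at least $1/M$.

These are uniform versions of the usual conditions for minimum distance estimation. They place no smoothness restriction on conditional moments as functions of $z$.

A *procedure* is any sequence of data-dependent distributions $\Pi_n$ on $\mathbb R^p$. A *target* is any map $T:\mathcal P_M\to\mathbb R^p$ that equals $\theta_*$ at correctly specified laws. A *rate* is a nonincreasing sequence in $(0,1]$ that tends to zero. Let $d_{\mathcal C}$ be the largest discrepancy between two distributions over convex sets. Positive constants $C,c$ may change from line to line, and do not depend on $n$ or on $P\in\mathcal P_M$.

**Definition 2.2.** A procedure is *calibrated for $T$ at rate $\varepsilon_n$* if the following holds for all $n\ge n_0$ and all $P\in\mathcal P_M$. There is a function $\psi_{P,n}$ with $P\psi_{P,n}=0$ and $P|\psi_{P,n}|^4\le C\sqrt n$, whose variance $V_{P,n}$ has eigenvalues in $[1/C,C]$, such that
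$$\mathbf E^P\,d_{\mathcal C}\Big(\Pi_n,\ \mathcal N\big(T(P)+\bar\psi_{P,n},\,V_{P,n}/n\big)\Big)\le C\varepsilon_n,\qquad \bar\psi_{P,n}=\frac1n\sum_{i=1}^n\psi_{P,n}(W_i). \tag{2.1}$$
It is *efficient* if also $V_{P,n}\to V(P)$ at each correctly specified $P\in\mathcal P_M$.

The influence function may depend on $n$, as it does when $K$ grows.

**Example 1** (mean with heteroscedasticity of unknown form). Let $Z\in[0,1]$, $\Theta=[-1,1]$ and $\mathbf E^P[Y-\theta\mid Z]=0$. This is the intercept-only case of the leading example of CSS. The sample mean gives accurate inference on $\mathbf E^P[Y]$, but it ignores the heteroscedasticity. We will see that a procedure with polynomial accuracy can sometimes do no better.

## 3 Limits on Prior-Posterior Analysis

### 3.1 Unknown optimal instruments

**Assumption 3.1.** Some class $\mathcal P_{M'}$ contains a correctly specified law $P_0$ under which $F$ is bounded and $Z$ has no atoms. There is a function $u(W)$ with $\sup|u|<1$ and
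$$\mathbf E^{P_0}[u\mid Z]=0,\qquad \mathbf E^{P_0}[u\,\rho(X,\theta_*)\mid Z]=0,$$
such that the optimal instruments of $(1+u)P_0$ and $(1-u)P_0$ differ with positive probability.

Since $Z$ has no atoms, there are functions $r_1(Z),r_2(Z),\dots$ that are independent fair signs under $P_0$. Define the correctly specified laws
$$P_N=(1+r_Nu)P_0,\qquad N\ge1 .$$
Use subscripts $0$ and $\pm$ for $P_0$ and $(1\pm u)P_0$, and write $B=D'\Sigma^{-1}$. The $r_N$ are orthonormal, so Bessel's inequality gives $V(P_N)\to V_\infty$, where $V_\infty^{-1}=\frac12\sum_\pm P_0[D_\pm'\Sigma_\pm^{-1}D_\pm]$. Expanding the square shows that
$$V_\infty^{-1}-V(P_0)^{-1}=\tfrac12\sum_\pm P_0\big[(B_\pm-B_0)\Sigma_\pm(B_\pm-B_0)'\big].$$
This matrix is positive semidefinite and nonzero. Hence, for some unit vector $e$,
$$\lim_{N\to\infty}e'V(P_N)e<e'V(P_0)e. \tag{3.1}$$
Below, $M_0$ is the constant of Lemma B.1. It ensures that $P_N\in\mathcal P_{M_0}$ for large $N$.

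### 3.2 Bernstein–von Mises approximations

**Theorem 3.1.** *Let Assumptions 2.1 and 3.1 hold and let $M\ge M_0$. Suppose that a procedure is calibrated for some target at a rate with $\sum_n\varepsilon_n/n<\infty$. Then, for every unit vector $e$,*
$$\liminf_{N\to\infty}\ \liminf_{n\to\infty}\ e'V_{P_N,n}e\ \ge\ e'V(P_0)e. \tag{3.2}$$
*In particular, the procedure is not efficient.*

The order of the limits matters. For fixed $n$, no procedure can exploit the oscillation of $P_N$ once $N$ is large. In (3.2), however, $N$ is fixed first and the sample grows without bound. The optimal instruments can then be learned, but an accurately calibrated procedure cannot gain from them.

**Example 1 (continued).** Under $P_0$, let $Z$ be uniform, and let $Y$ be independent of $Z$ and equal to $-1,0,1$ with probabilities $\frac14,\frac12,\frac14$. Then $J_{P_0}(\theta)=\theta^2\|P_0q\|^2$, and $P_0q\neq0$ by Assumption 2.1(b). It follows that $P_0$ lies in some $\mathcal P_{M'}$.

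Take $u=a(2Y^2-1)$ with $0<a<1$, and let $r_N$ be the sign given by the $N$th binary digit of $Z$. Assumption 3.1 holds, with $\Sigma_\pm=(1\pm a)/2$ and
$$V(P_0)=\tfrac12,\qquad V(P_N)=\tfrac12(1-a^2).$$
The lower bound $\frac12$ in (3.2) is the asymptotic variance of the sample mean. The efficiency loss $1/(1-a^2)$ is unbounded as $a\uparrow1$, with $M_0$ depending on $a$.

### 3.3 Credible and confidence bounds

Higher-order corrections might give accurate coverage even when (2.1) is inaccurate. The next result shows that they gain little.

Fix a unit vector $e$ and a level $\alpha\in(0,1)$, and let $z_\alpha=\Phi^{-1}(\alpha)$. Let $U_n$ be a possibly randomized upper bound for $e'\theta$, such as a posterior quantile. Call it *regular on the model* if there are $\sigma_{P,n}\in[1/C,C]$ such that the Kolmogorov distance between the law of $\sqrt n(U_n-e'\theta_*)$ and $\mathcal N(z_\alpha\sigma_{P,n},\sigma_{P,n}^2)$ tends to zero uniformly over correctly specified $P\in\mathcal P_M$. No rate is required here.

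**Theorem 3.2.** *Let Assumptions 2.1 and 3.1 hold and let $M\ge M_0$. Suppose that $U_n$ is regular on the model and that, for some target $T$ and rate $\varepsilon_n$,*
$$\sup_{P\in\mathcal P_M}\big|P\big(e'T(P)\le U_n\big)-\alpha\big|\le C\varepsilon_n. \tag{3.3}$$
*If $\sum_n\varepsilon_n\log(3/\varepsilon_n)/n<\infty$, then $\liminf_N\liminf_n\sigma^2_{P_N,n}\ge e'V(P_0)e$.*

For $e$ as in (3.1), an efficient regular bound therefore cannot have coverage error $O((\log n)^{-1-\eta})$ for any $\eta>0$.

Both proofs have three steps. First, we perturb $P_N$ in two directions. One is tangent to the model. The other leaves the model, and its Fisher information tends to $1/e'V(P_0)e$. Second, for fixed $n$ the two directions become indistinguishable as $N\to\infty$, so the procedure responds equally to them. Third, calibration for a fixed target prevents the ratio of the two responses from changing much between $n$ and $4n$. If these changes are summable, the ratio stays near one at all later sample sizes. The information inequality in the second direction then gives the bound.

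## 4 Attaining the Limit

For $\kappa\ge0$, define
$$R_\kappa=(I+\kappa\Omega)^{-1},\qquad A_\kappa=(G^*R_\kappa G)^{-1}G^*R_\kappa,\qquad T_\kappa=\vartheta-A_\kappa m .$$
The pilot $\vartheta$ is a minimum distance estimand in the manner of Domínguez and Lobato (2004). The update uses a Tikhonov-regularized weight, as in Carrasco and Florens (2000). The parameter $\kappa$ plays the role of $K$.

We make $\kappa$ a function of the misfit and limit its variation by the desired rate. Put $\omega(t)=\varepsilon_{\lceil(2/t)^4\rceil}$. Let $\chi$ be smooth and nonincreasing, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For a small $\delta_0\le\frac12$, set
$$\kappa(t)=\log\Big(1+\int_0^{\delta_0}\chi(t/v)\,\omega(v)\,\frac{dv}{v}\Big),\qquad T(Q)=T_{\kappa(\delta(Q))}(Q). \tag{4.1}$$
If $\delta(Q)=0$ or $G$ is not injective, set $T(Q)=\vartheta$. Observe that $\kappa(t)\to\infty$ as $t\downarrow0$ exactly when $\sum\varepsilon_n/n=\infty$.

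Give the data distribution $Q$ a Dirichlet process prior whose finite base measure $\nu$ satisfies $\nu F^2<\infty$. Let $\Pi_n$ be the posterior law of $T(Q)$. Inference through a functional of the Dirichlet posterior follows Chamberlain and Imbens (2003); see also Li, Kankanala and Ročková (2026).

**Theorem 4.1.** *Let Assumption 2.1 hold and fix $M$. Let $\varepsilon_n\ge n^{-1/5}$ be a rate with $\sum_n\varepsilon_n/n=\infty$. If $\delta_0$ is small enough, then $\Pi_n$ is calibrated for $T$ at rate $\varepsilon_n$ and is efficient. For each fixed $e$ and $\alpha$, the posterior $\alpha$-quantile of $e'\theta$ is regular on the model, with $\sigma_{P,n}^2=e'V_{P,n}e$, and satisfies (3.3).*

Combining Theorems 3.1 and 4.1 gives the characterization.

**Corollary 4.1 (integral test).** *Let Assumptions 2.1 and 3.1 hold, let $M\ge M_0$, and let $\varepsilon_n\ge n^{-1/5}$ be a rate. An efficient procedure calibrated for some target at rate $\varepsilon_n$ exists if and only if*
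$$\sum_n\frac{\varepsilon_n}{n}=\infty .$$

The construction serves to show sharpness. Its regularization parameter grows too slowly for us to recommend it in applications.

## 5 Additional Topics

### 5.1 Pseudo-true values that do not depend on a basis

The target (4.1) depends on the approximating functions. A natural alternative is the Kullback–Leibler pseudo-true value of CSS, computed from all the conditional moments. When unique, that value is unchanged by relabelling $Z$. Such targets are incompatible with efficiency at every rate.

**Proposition 5.1.** *In Example 1, let $M\ge M_0$, and let $T$ be unchanged when $Z$ is transformed by a measure-preserving bijection of $[0,1]$. Then (3.2) holds for every procedure calibrated for $T$ at any rate.*

### 5.2 Dropping one requirement

The proof of Theorem 4.1 simplifies when $\kappa$ does not depend on the misfit, because Lemma C.1 then reduces to Taylor's theorem. The posterior of $\vartheta$ is calibrated at rate $n^{-1/5}$ on all of $\mathcal P_M$. The posterior of $T_{\log\log n}$ is efficient and satisfies (2.1) at rate $n^{-1/5}$ over the correctly specified laws. The logarithmic barrier therefore comes from requiring efficiency and calibration under misspecification together.

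### 5.3 Total variation

Corollary 4.1 also holds with total variation, the metric of CSS, in place of $d_{\mathcal C}$. Necessity is immediate. For sufficiency, replace $\Pi_n$ by a normal law that minimizes the $d_{\mathcal C}$-distance to it up to $1/n$, chosen from a countable dense family. Then (2.1) still holds, by the triangle inequality. Between two normal laws, total variation is at most $C_pd_{\mathcal C}$. Indeed, after standardizing one of them, half-spaces control the differences of means and variances when $d_{\mathcal C}$ is small, and Pinsker's inequality applies.

## 6 Conclusion

When the optimal instruments must be learned, the uniform BvM accuracy of an efficient procedure with a fixed estimand is governed by the series $\sum\varepsilon_n/n$. This limits how far the two BvM theorems of CSS can be strengthened. It does not contradict them, since they are pointwise statements.

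The lower bounds do not apply to classes with a fixed smoothness bound in $Z$, or to deliberately conservative intervals. For one-sided coverage alone, our two tests differ by the factor $\log(3/\varepsilon_n)$. They determine the critical power of $\log n$, but leave the iterated logarithm open.

## Appendix A. A smooth parametrization

Let $\mathbb H$ be the $L^2$ Sobolev space of order $k$ of functions on $\Theta$ with values in $\mathbb G\oplus\mathrm{HS}(\mathbb G)$, where HS denotes the Hilbert–Schmidt operators. It is a separable Hilbert space that embeds continuously in $C^4$. Put
$$f(w)=\big(g(w,\cdot),\ g(w,\cdot)g(w,\cdot)^*\big)\in\mathbb H,\qquad\text{so that}\quad \|f\|\le CF^2 .$$
The quantities $\vartheta,m,G,\Omega$ depend on $P$ only through $\mu=(\mu_1,\mu_2)=Pf$. The same formulas define them for any $\mu\in\mathbb H$.

**Lemma A.1.** *There is $r>0$ such that the following hold on the ball $\|\mu-Pf\|<r$, uniformly over $P\in\mathcal P_M$. Condition (b) of Definition 2.1 holds with a larger constant, $G^*G\succeq I/(2M)$, and $G^*m=0$. The maps $\vartheta,m,G,\Omega$ are $C^2$ and are bounded together with their first two derivatives. At $\mu=Pf$,*
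$$\mathrm D\vartheta\,h=-H^{-1}\big(G^*h_1(\vartheta)+\partial_\theta h_1(\vartheta)^*m\big),\qquad I/M\preceq H\preceq CI. \tag{A.1}$$

*Proof.* Let $J_\mu=\|\mu_1(\cdot)\|^2$, so that $\|J_\mu-J_P\|_{C^2}\le Cr$. The Hessian $2H$ of $J_P$ at $\vartheta(P)$ is at least $2I/M$, and its third derivatives are bounded. So for small $r_0$, and then small $r$, the Hessian of $J_\mu$ is at least $I/M$ within distance $r_0$ of $\vartheta(P)$. Beyond distance $r_0/2$ we have $J_\mu(\theta)-J_\mu(\vartheta(P))\ge r_0^2/(8M)$.

Hence $J_\mu$ has a unique minimizer, which is interior and has quadratic growth. It solves $\partial_\theta\mu_1(\theta)^*\mu_1(\theta)=0$, that is, $G^*m=0$. This equation is $C^2$ in $(\mu,\theta)$ with bounded derivatives. The implicit function theorem gives the remaining claims, after reducing $r$. ∎

## Appendix B. Proofs of the lower bounds

### B.1 The perturbed laws

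Write $\rho=\rho(X,\theta_*)$ and $\tau=e'\theta_*$. Let $b=V(P_0)e/(e'V(P_0)e)$, so that $e'b=1$. Let $D_N$ be the conditional Jacobian under $P_N$, and define
$$v_0=-\rho'\Sigma_0^{-1}D_0b,\qquad v_N=-\rho'\Sigma_0^{-1}D_Nb,\qquad \tilde v_N=(1+r_Nu)v_0 .$$
These functions are uniformly bounded and have conditional mean zero given $Z$ under $P_0$. Both $v_N-v_0$ and $\tilde v_N-v_0$ equal $r_N$ times a bounded function that does not depend on $N$. Also,
$$P_Nv_0^2\to P_0v_0^2=b'V(P_0)^{-1}b=1/e'V(P_0)e. \tag{B.1}$$
For small $t$ and $s$, put
$$P_{N,t,s}=(1+r_Nu+tv_N+s\tilde v_N)P_0 .$$

**Lemma B.1.** *There are $M_0,N_0,c$ such that, for $N\ge N_0$ and $|t|,|s|\le c$:*

*(i) There is a correctly specified law $\tilde P_{N,t}$ with parameter $\theta_*+tb$ whose $P_0$-density differs from that of $P_{N,t,0}$ by at most $Ct^2$.*

*(ii) The laws $P_{N,t,s}$ and $\tilde P_{N,t}$ belong to $\mathcal P_{M_0}$.*

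*(iii) For fixed $n$, the expectation of a bounded statistic under $P_{N,t,s}^n$ is a polynomial in $(t,s)$. As $N\to\infty$, it converges coefficientwise to a polynomial in $t+s$.*

*Proof.* (i) Write $\rho_t=\rho(X,\theta_*+tb)$. Take the density $1+r_Nu+\rho'\lambda_t(Z)$, where
$$\lambda_t=-\mathbf E^{P_0}[\rho_t\rho'\mid Z]^{-1}\,\mathbf E^{P_0}[(1+r_Nu)\rho_t\mid Z].$$
Under this density, $\rho_t$ has conditional mean zero. Since $F$ is bounded and $\Sigma_0\succeq I/M'$, we have $\lambda_t=-t\Sigma_0^{-1}D_Nb+O(t^2)$ uniformly.

(ii) By Bessel's inequality in $\mathbb H$, $P_Nf\to P_0f$. So for large $N_0$ and small $c$, each of these laws has its mean of $f$ as close to $P_0f$ as we wish. Their densities lie in $[(1-\sup|u|)/2,\,3]$, and they have the $Z$-marginal of $P_0$.

Condition (a) of Definition 2.1 is immediate. Lemma A.1 gives condition (b) and the bound on $G^*G$. The functions $\rho(X,\vartheta)$ and $G^*g+g_\theta^*m$ are uniformly close to their versions at $P_0$. The lower bound on the densities then gives the other two parts of (c).

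(iii) Expand the product density. The terms without $r_N$ sum to $\prod_i(1+(t+s)v_0(W_i))$. Every other term is a fixed bounded function times $\prod_{i\in I}r_N(Z_i)$, with $I\neq\emptyset$. For each $I$ these products are orthonormal in $N$, so the contribution of the term tends to zero. ∎

From now on $N\ge N_0$. Constants and $o(1)$ terms, which refer to $n\to\infty$, are uniform in $N$ unless $N$ is said to be fixed. The densities are bounded below, so tensorization of the Hellinger distance gives, for any two laws $P,Q$ in Lemma B.1,
$$\|P^n-Q^n\|_{TV}\le C\sqrt n\,\sup|dP/dP_0-dQ/dP_0|. \tag{B.2}$$

### B.2 The response ratio

Let $U_n$ be regular on the model, and write $\sigma_n=\sigma_{P_N,n}$. Suppressing $N$, define
$$\beta_n(x,y)=P^n_{N,\,x/\sqrt n,\,y/\sqrt n}(U_n\ge\tau)-\alpha .$$
This is a polynomial, so it extends to complex arguments. The squared modulus of the likelihood ratio with respect to $P_N^n$ has expectation at most $(1+C(|x|^2+|y|^2)/n)^n$. Hence $|\beta_n|\le1+\exp\{C(|x|^2+|y|^2)\}$. By Cauchy's estimates, its derivatives are bounded on compact sets, uniformly in $n$ and $N$. Put
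$$\varrho_{n,N}=\partial_y\beta_n(0,0)\big/\partial_x\beta_n(0,0).$$

**Lemma B.2.** *Let $\varphi$ be the standard normal density.*

*(i) $\beta_n(0,0)=o(1)$ and $\partial_x\beta_n(0,0)=\varphi(z_\alpha)/\sigma_n+o(1)$.*

*(ii) For each large $n$, $\varrho_{n,N}\to1$ as $N\to\infty$.*

*(iii) We have $\liminf_N\liminf_n\sigma_n^2\ge e'V(P_0)e$, provided that*
$$\sup_N|\varrho_{n,N}-\varrho_{n',N}|\to0\qquad\text{as } n,n'\to\infty. \tag{B.3}$$

*Proof.* (i) Fix a small real $x$, and let $\sigma'$ be the scale attached to $\tilde P_{N,x/\sqrt n}$. Under that law, $\sqrt n(U_n-\tau)$ is within $o(1)$ of $\mathcal N(x+z_\alpha\sigma',\sigma'^2)$ in Kolmogorov distance. By (B.2), this normal law is within $C|x|+o(1)$ of $\mathcal N(z_\alpha\sigma_n,\sigma_n^2)$. Thus $|\sigma'-\sigma_n|\le C|x|+o(1)$. Lemma B.1(i) and (B.2) now give
$$\beta_n(x,0)=\Phi(z_\alpha+x/\sigma')-\alpha+o(1)=x\varphi(z_\alpha)/\sigma_n+O(x^2)+o(1).$$
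The second derivatives of $\beta_n$ are bounded. Letting $n\to\infty$ and then $x\to0$ proves (i).

(ii) By Lemma B.1(iii), $\partial_y\beta_n(0,0)-\partial_x\beta_n(0,0)\to0$ as $N\to\infty$. The denominator is bounded below by (i).

(iii) By (ii) and (B.3), $\limsup_n|\varrho_{n,N}-1|\to0$ as $N\to\infty$. Now fix $N$. The score of $P_{N,0,s}$ at $s=0$ is $v_0$. With $I_N=P_Nv_0^2$ and $\xi_n=(nI_N)^{-1/2}\sum_iv_0(W_i)$,
$$I_N^{-1/2}\partial_y\beta_n(0,0)=\mathbf E^{P_N}\big[\xi_n1\{U_n\ge\tau\}\big]\le \mathbf E^{P_N}(\xi_n+z_\alpha)_+-z_\alpha P_N(U_n\ge\tau).$$
The right side tends to $\varphi(z_\alpha)$, by the central limit theorem, uniform integrability and (i). Using (i) again gives $\liminf_n\sigma_n\ge I_N^{-1/2}\liminf_n\varrho_{n,N}$. Let $N\to\infty$ and use (B.1). ∎

It remains to verify (B.3) in each case.

### B.3 Proof of Theorem 3.1

Take $\alpha=\frac12$, and let $U_n$ be a median of $e'\theta$ under $\Pi_n$. If the distance in (2.1) is at most $\frac14$, the median differs from the normal centre by at most $Cn^{-1/2}$ times that distance. Therefore, for all $P\in\mathcal P_M$,
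$$\mathbf E^P\Big[1\wedge\sqrt n\,\big|U_n-e'T(P)-e'\bar\psi_{P,n}\big|\Big]\le C\varepsilon_n. \tag{B.4}$$
By Cauchy–Schwarz, $P|\psi_{P,n}|^3\le Cn^{1/4}$. The Berry–Esseen theorem then shows that $\sqrt n(U_n-e'T(P))$ is asymptotically $\mathcal N(0,\sigma_{P,n}^2)$ uniformly on $\mathcal P_M$, where $\sigma_{P,n}^2=e'V_{P,n}e$. In particular, $U_n$ is regular on the model.

*The target is nearly affine.* Let $P=P_N$ and $Q=P_{N,x/\sqrt n,y/\sqrt n}$ with $|x|,|y|\le c_0$. Consider
$$\Xi=\sqrt n\,e'\big(T(Q)+\bar\psi_{Q,n}-T(P)-\bar\psi_{P,n}\big).$$
Apply (B.4) at both laws, and use (B.2) to transfer the statement about $P$ to $Q$. If $c_0$ is small and $C_1$ is large, then $Q(|\Xi|>C_1\varepsilon_n)\le1/100$ for large $n$.

Under $Q$, the variable $\Xi$ is a constant plus a normalized sum of centred i.i.d. terms. Their fourth moment is at most $C\sqrt n$, because $dQ/dP$ is bounded. Hence
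$$\mathbf E^Q\Xi^4\le24(\mathbf E^Q\Xi^2)^2+C_2n^{-1/2}.$$
If $(\mathbf E^Q\Xi^2)^2\ge C_2n^{-1/2}$, the Paley–Zygmund inequality gives $Q(\Xi^2\ge\mathbf E^Q\Xi^2/4)\ge9/400$, which forces $\mathbf E^Q\Xi^2\le4C_1^2\varepsilon_n^2$. In either case $|\mathbf E^Q\Xi|\le C\eta_n$, where $\eta_n=\varepsilon_n+n^{-1/8}$. Written out, this is
$$\big|\sqrt n\,(e'T(Q)-\tau)-xa_n-yb_n\big|\le C\eta_n, \tag{B.5}$$
where $a_n=P_0[v_N\,e'\psi_{P,n}]$ and $b_n=P_0[\tilde v_N\,e'\psi_{P,n}]$. Both are uniformly bounded.

*Its slope is the response ratio.* Uniform normality and (B.5) give
$$\beta_n(x,y)=\Phi\big((xa_n+yb_n)/\sigma_{Q,n}\big)-\tfrac12+o(1).$$
As in Lemma B.2(i), $|\sigma_{Q,n}-\sigma_n|\le C(|x|+|y|)+o(1)$, and so $\partial_y\beta_n(0,0)=\varphi(0)b_n/\sigma_n+o(1)$. Dividing by the expression in Lemma B.2(i) yields
$$\varrho_{n,N}=b_n+o(1). \tag{B.6}$$

*The slope changes slowly.* For $n\le n'\le4n$, apply (B.5) at both sample sizes to the single law $P_{N,0,c_0/(2\sqrt n)}$. Since $T$ does not depend on the sample size, $|b_n-b_{n'}|\le C\eta_n$. Thus for all $n'\ge n$,
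$$|b_n-b_{n'}|\le C\sum_{j\ge0}\eta_{4^jn}.$$
The right side tends to zero, because $\eta_n$ is monotone and $\sum\eta_n/n<\infty$. With (B.6), this proves (B.3). Lemma B.2 gives (3.2), and inefficiency follows from (3.1). ∎

### B.4 Proof of Theorem 3.2

*The zero curve.* By Lemma B.2(i), $\partial_x\beta_n(0,0)\ge2c_1>0$ for large $n$. Choose $r>0$ such that $|\partial_x\beta_n(x,y)-\partial_x\beta_n(0,0)|\le c_1$ for complex $|x|,|y|\le2r$. Then choose $r_1\le r$ such that $|\beta_n(0,y)|\le c_1r$ for $|y|\le r_1$ and large $n$.

For such $y$, the map $x\mapsto x-\beta_n(x,y)/\partial_x\beta_n(0,0)$ is a $\frac12$-contraction of the disc $|x|\le r$ into itself. Its fixed point $x_n(y)$ solves $\beta_n(x_n(y),y)=0$. As a uniform limit of iterates, $x_n$ is holomorphic on $|y|<r_1$ and real for real $y$. Since $x_n(0)=o(1)$, implicit differentiation gives
$$x_n'(0)=-\varrho_{n,N}+o(1). \tag{B.7}$$

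*Curves at nearby sample sizes agree.* Let $n\le n'\le4n$, $\gamma=\sqrt{n'/n}$, and
$$\Delta(y)=x_n(y)-x_{n'}(\gamma y)/\gamma,\qquad |y|<r_1/2 .$$
Fix a real $y$, and let $x$ be the midpoint of $x_n(y)$ and $x_{n'}(\gamma y)/\gamma$. Both $\partial_x\beta_n$ and $\partial_x\beta_{n'}$ are at least $c_1$ on the real square $[-2r,2r]^2$. So, if $\Delta(y)\ne0$, the numbers $\beta_n(x,y)$ and $\beta_{n'}(\gamma x,\gamma y)$ have opposite signs, and each has modulus at least $c_1|\Delta(y)|/2$.

Both numbers are computed under the same law $Q$. If $e'T(Q)\ge\tau$, coverage implies that the bound is at least $\tau$, so by (3.3) both are at least $-C\varepsilon_n$. If $e'T(Q)\le\tau$, the reverse implication holds, so both are at most $C\varepsilon_n$. In either case $|\Delta(y)|\le C\varepsilon_n$.

*Their slopes agree.* The function $\Delta$ is holomorphic and bounded by $2r$ on $|y|<r_1/2$. Its Taylor polynomial of degree $j=\lceil\log_2(3/\varepsilon_n)\rceil$ therefore differs from it by at most $C2^{-j}$ on $[-r_1/4,r_1/4]$, and so is bounded there by $C\varepsilon_n$.

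Bernstein's inequality states that a polynomial of degree $j$ bounded by $1$ on $[-1,1]$ has derivative at most $j$ in modulus at the origin. Hence
$$|x_n'(0)-x_{n'}'(0)|=|\Delta'(0)|\le C\varepsilon_n\log(3/\varepsilon_n).$$
The right side is nonincreasing in $n$. Summing over $n,4n,16n,\dots$ as before, and using (B.7), gives (B.3). Lemma B.2 completes the proof. ∎

### B.5 Proof of Proposition 5.1

The laws $P_{N,t,s}$ and $P_{N',t,s}$ differ by an exchange of two binary digits of $Z$, so $T$ agrees on them. Equations (B.5) and (B.6) did not use summability. They give $\sup_{N,N'}|\varrho_{n,N}-\varrho_{n,N'}|=o(1)$. Letting $N'\to\infty$ and using Lemma B.2(ii) yields $\varrho_{n,N}=1+o(1)$. This implies (B.3). ∎

## Appendix C. Proof of Theorem 4.1

### C.1 Expansion of the target

Work at points $\mu=Qf$ of the ball in Lemma A.1, with $Q$ a probability measure. These points form a convex set on which $\Omega\succeq0$. There we have $\|R_\kappa\|\le1$ and $\|(G^*R_\kappa G)^{-1}\|\le C(1+\kappa)$. Derivatives of $R_\kappa$ in $(\mu,\kappa)$ of order $j\le2$ are bounded by $C(1+\kappa)^j$. By the rule for differentiating an inverse,
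$$A_\kappa\text{ and its derivatives in }(\mu,\kappa)\text{ up to order two are bounded by }C(1+\kappa)^5. \tag{C.1}$$

Let $\Lambda(t)$ be the integral in (4.1). Only $v\in[t/2,t]$ contributes to its derivatives, and $\omega$ is nondecreasing. Thus $|t\Lambda'(t)|\le C\omega(t)$ and $|t^2\Lambda''(t)|\le C$. Since $\kappa'=\Lambda'\exp(-\kappa)$,
$$(1+\kappa(t))^5\,|t\kappa'(t)|\le C\omega(t),\qquad |t^2\kappa''(t)|\le C, \tag{C.2}$$
with constants that do not depend on $\delta_0$. The function $\kappa$ is nonincreasing and vanishes for $t\ge2\delta_0$. For smaller $t$ it is at most $\log(1+\log(1/t))$. In particular, $(1+\kappa(t))^5\le C\log n$ for $t\ge n^{-1/2}$.

**Lemma C.1.** *Let $\delta_0$ be small and $n$ large. For each $P\in\mathcal P_M$ there is a linear map $L:\mathbb H\to\mathbb R^p$ with $\|L\|\le C\log n$, such that $\operatorname{Var}_P(Lf)$ has eigenvalues in $[1/C,C]$ and*
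$$\sqrt n\,|T(Q)-T(P)-Lh|\le C\varepsilon_n(1+n\|h\|^2) \tag{C.3}$$
*for every law $Q$ such that $h=Qf-Pf$ satisfies $\|h\|\le cn^{-1/4}$.*

*Proof. Case 1: $\delta(P)\le n^{-1/4}$.* Put $s=\max(\delta(P),n^{-1/2})$, and let $L$ be the derivative of $T_{\kappa(s)}$ at $Pf$, with $s$ held fixed. Let $t=\delta(Q)$. Then $|t-s|\le C\|h\|+n^{-1/2}$, and $t\le2n^{-1/4}$ if $c$ is small. So $\omega\le\varepsilon_n$ between $s$ and $t$. By (C.1) and (C.2),
$$|T(Q)-T_{\kappa(s)}(Q)|\le C\varepsilon_n\,t\,|\log(t/s)|\le C\varepsilon_n\Big(|t-s|+\frac{(t-s)^2}{s}\Big)\le\frac{C\varepsilon_n}{\sqrt n}(1+n\|h\|^2).$$
The bound is trivial if $t=0$, and it also applies to $Q=P$. The Taylor remainder of $T_{\kappa(s)}$ is at most $C\|h\|^2\log n$. Together these give (C.3).

*Case 2: $\delta(P)>n^{-1/4}$.* Let $L$ be the derivative of $T$ at $Pf$. On the segment from $Pf$ to $Qf$ we have $\delta\ge n^{-1/4}/2$. By (C.1) and (C.2), the $j$th derivative of $\mu\mapsto A_{\kappa(\delta)}$ is at most $C\delta^{-j}\log n$ for $j\le2$. Since $\|m\|=\delta$, the second derivative of $T$ is at most $Cn^{1/4}\log n$. Taylor's theorem gives (C.3), because $n^{-1/4}\log n\le C\varepsilon_n$.

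*Norm and variance.* Write $\delta=\delta(P)$. If $\delta\ge2\delta_0$, then Case 2 applies and $\kappa(\delta)=\kappa'(\delta)=0$. Also $T_0=\vartheta$ on the ball, because $G^*m=0$. So $L=\mathrm D\vartheta$, and the bounds follow from (A.1) and Definition 2.1.

Suppose that $\delta<2\delta_0$. Let $A=A_\kappa$ be the operator used in $L$, and let $\dot A$ be its derivative in $\mu$, which in Case 2 includes the dependence through $\kappa$. Since $AG=I$, the terms in $\mathrm D\vartheta$ cancel and
$$Lh=-Ah_1(\vartheta)-(\dot Ah)m. \tag{C.4}$$
Both $|Am|$ and the norm of $h\mapsto(\dot Ah)m$ vanish if $\delta=0$. Otherwise they are at most $C\{\delta(1+\kappa(\delta))^5+\omega(\delta)\}$, which is uniformly small when $\delta_0$ is small. Hence $\|L\|\le C\log n$, and it suffices to prove $cI\preceq A\Omega A^*\preceq CI$ with constants free of $\kappa$.

For $\kappa\le1$ the upper bound follows from (C.1). For $\kappa>1$, the inequality $\Omega\preceq R_\kappa^{-1}/\kappa$ gives $A\Omega A^*\preceq(\kappa G^*R_\kappa G)^{-1}\preceq CI$.

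For the lower bound, take $v\in\mathbb G$ and write $\langle v,g(W,\theta)\rangle=a(Z)'\rho(X,\theta)$. By Cauchy–Schwarz and Definition 2.1,
$$|G^*v|^2=|P[\rho_\theta'a]|^2\le CP|a|^2\le C\langle v,\Omega v\rangle .$$
Taking $v=A^*x$ gives $|x|^2\le Cx'A\Omega A^*x$. ∎

Set $\psi_{P,n}=L(f-Pf)$. Its fourth moment is at most $C\log^4n$, so it meets the requirements of Definition 2.2.

### C.2 Efficiency

Let $P$ be correctly specified. Then $m=0$ and $T(P)=\vartheta=\theta_*$. By (C.4), $\psi_{P,n}=-A_\kappa g(W,\theta_*)$ with $\kappa=\kappa(n^{-1/2})$. This value tends to infinity because $\sum\varepsilon_n/n=\infty$.

Define $\mathcal S:\mathbb G\to L^2(P)$ by $\mathcal Sv=\langle v,g(\cdot,\theta_*)\rangle$, so that $\Omega=\mathcal S^*\mathcal S$. Let $\ell=D'\Sigma^{-1}\rho(X,\theta_*)$, which is square integrable. The $j$th column of $G$ is $\mathcal S^*\ell_j$.

Each $\ell_j$ lies in the closure of the range of $\mathcal S$. To see this, truncate $D'\Sigma^{-1}$ and apply Assumption 2.1(b) to the measure $\operatorname{tr}\Sigma(z)\,P(dz)$. By the spectral theorem,
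$$\ell_j^\kappa:=(\kappa G^*R_\kappa g)_j=\kappa\mathcal S\mathcal S^*(I+\kappa\mathcal S\mathcal S^*)^{-1}\ell_j\to\ell_j\quad\text{in }L^2(P).$$
Moreover, $\kappa G^*R_\kappa G=P[\ell^\kappa\ell']\to V(P)^{-1}$. Hence $\psi_{P,n}\to-V(P)\ell$ in $L^2(P)$, and $V_{P,n}\to V(P)$.

### C.3 Normal approximation

We use two published facts.

- If independent centred vectors $\xi_i\in\mathbb R^p$ have total covariance $I$, then the law of their sum is within $C_p\sum\mathbf E|\xi_i|^3$ of $\mathcal N(0,I)$ in $d_{\mathcal C}$ (Bentkus, 2005).
- The standard normal measure of the $w$-neighbourhood of the boundary of a convex set is at most $C_pw$ (Bhattacharya and Rao, 1976, Section 3).

The next lemma absorbs the remainder in (C.3) without losing a logarithmic factor.

**Lemma C.2.** *Let $S=S_1+S_2$, where $S_1,S_2\in\mathbb H$ are independent and centred, and $\mathbf E\|S\|^2\le C$. Let $V$ have eigenvalues in $[1/C,C]$. Suppose that each $LS_j$ has law within $\eta$ of $\mathcal N(0,V/2)$ in $d_{\mathcal C}$. Let $Y$ be a random vector and $w\ge0$ a constant such that $|Y-LS|\le w+\eta\|S\|^2$ with probability at least $1-\eta$. Then the law of $Y$ is within $C(w+\eta)$ of $\mathcal N(0,V)$.*

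*Proof.* By independence, the law of $LS$ is within $2\eta$ of $\mathcal N(0,V)$. Suppose that exactly one of $Y$ and $LS$ lies in a convex set $\mathcal A$, and that the assumed inequality holds. Then $\operatorname{dist}(LS,\partial\mathcal A)\le w+4\eta\|S_j\|^2$ for $j=1$ or $j=2$.

Condition on $S_j$. The event then places $LS_{3-j}$ in a neighbourhood of the boundary of a convex set, which is a difference of two nested convex sets. Its conditional probability is at most $C(w+4\eta\|S_j\|^2)+2\eta$. Take expectations and sum over $j$. ∎

### C.4 The posterior

By conjugacy (Ferguson, 1973), a posterior draw has the form
$$Q=\frac{\Gamma Q_0+\sum_iE_i\delta_{W_i}}{\Gamma+\sum_iE_i}.$$
Here $\delta_{W_i}$ is a point mass, the $E_i$ are standard exponential, $\Gamma$ is gamma with shape equal to the mass of $\nu$, and $Q_0$ is a prior draw. These variables are independent. Put $f_i=f(W_i)-Pf$ and
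$$S=\frac1{\sqrt n}\sum_if_i,\quad \tilde S=\frac1{\sqrt n}\sum_i(E_i-1)f_i,\quad S_0=\frac{\Gamma(Q_0f-Pf)}{\sqrt n},\quad \bar E=\frac{\Gamma+\sum_iE_i}{n}.$$
Then $\sqrt n(Qf-Pf)=(S+\tilde S+S_0)/\bar E$.

Split the sample into two halves. By the inequalities of Markov and Chebyshev, there is an event $\mathcal G$ of probability at least $1-Cn^{-1/4}$ on which
$$\|S\|\le n^{1/8},\qquad \frac1n\sum_i\|f_i\|^2\le C,\qquad\frac1n\sum_i\|f_i\|^3\le n^{1/4},$$
and on which $n^{-1}\sum(Lf_i)(Lf_i)'$, summed over either half, is within $n^{-1/4}$ of $V_{P,n}/2$.

Condition on data in $\mathcal G$. By Bentkus's bound, each half of $L\tilde S$ has law within $Cn^{-1/4}\log^3n\le C\varepsilon_n$ of $\mathcal N(0,V_{P,n}/2)$. With conditional probability at least $1-Cn^{-1/4}$,
$$\|\tilde S\|\le n^{1/8},\qquad\|S_0\|\le n^{-1/4},\qquad|\bar E-1|\le n^{-1/4}.$$
In that case $\|Qf-Pf\|\le Cn^{-3/8}$, and Lemma C.1 gives
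$$\big|\sqrt n\,(T(Q)-T(P))-LS-L\tilde S\big|\le C\varepsilon_n\big(1+\|S\|^2+\|\tilde S\|^2\big).$$
Apply Lemma C.2 conditionally to $\tilde S$, with $w=C\varepsilon_n(1+\|S\|^2)$. On $\mathcal G$ we obtain
$$d_{\mathcal C}\Big(\Pi_n,\ \mathcal N\big(T(P)+\bar\psi_{P,n},V_{P,n}/n\big)\Big)\le C\varepsilon_n(1+\|S\|^2). \tag{C.5}$$
Since $\mathbf E^P\|S\|^2\le C$, this proves (2.1).

Finally, let $U_n$ be the posterior $\alpha$-quantile of $e'\theta$, and let $\sigma^2=e'V_{P,n}e$. By Markov's inequality, outside an event of probability $C\varepsilon_n$ the bound (C.5) holds and its right side is at most $\min(\alpha,1-\alpha)/2$. Inverting the normal distribution function then gives
$$\big|\sqrt n\,(U_n-e'T(P))-z_\alpha\sigma-e'LS\big|\le C\varepsilon_n(1+\|S\|^2).$$
Apply Lemma C.2 to the two halves of $S$, using the Berry–Esseen theorem. The law of $\sqrt n(U_n-e'T(P))$ is then within $C\varepsilon_n$ of $\mathcal N(z_\alpha\sigma,\sigma^2)$, uniformly on $\mathcal P_M$. This gives regularity on the model and (3.3). ∎
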